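\documentclass[preprint,12pt]{elsarticle}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\D}{\mathrm{D}^+}

\begin{document}

\begin{frontmatter}

\title{\textbf{A Short Stability Proof for Hybrid Event-Triggered and Impulsive Control of Time-Delay Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of the theorem of Zhang and Gharesifard on global asymptotic stability of time-delay systems under hybrid event-triggered and impulsive control. We work under their hypotheses: a Lyapunov function satisfies Razumikhin-type decay and growth estimates along solutions, and each impulse compensates for the growth that precedes it. The Lyapunov function is compared with one explicit sawtooth function at one instant. This replaces the induction and the four contradiction arguments of the original proof, and it gives a decay rate in closed form. A scalar example illustrates the estimate.
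\end{abstract}

\end{frontmatter}

\section{Introduction}\label{Sec1}

An event-triggered controller holds its input constant until a measurement error reaches a threshold. Such a controller can be implemented only if its update times do not accumulate, that is, if there is no Zeno behavior. For delay-free systems, Tabuada~\cite{T07} showed that a threshold relative to the size of the state has this property under suitable Lipschitz conditions.

With time delay, the state can reach zero in finite time, and the updates can then accumulate even for a scalar linear system~\cite[Section~4.1]{ZG}. One remedy is to modify the threshold, as in~\cite{ZGB}. Zhang and Gharesifard~\cite{ZG} proposed another: wait at least $h$ time units between updates, and apply an impulse at the end of the wait if the threshold was reached during it. Their main result~\cite[Theorem~2]{ZG} starts from a Razumikhin-type condition for input-to-state stability (see~\cite{Teel}). It states that the closed loop is globally asymptotically stable if
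\[
q>1/\rho>e^{\bar c h},
\]
where $q$ is the Razumikhin constant, $\bar c$ bounds the growth rate of the Lyapunov function before an impulse, and $\rho$ is its contraction factor at the impulse.

The proof in~\cite{ZG}, which is the only one we know of, is an induction over the update times, in the manner of earlier work on impulsive stabilization such as~\cite{WL}. It has four cases, and each case integrates a differential inequality between two auxiliary times. General Razumikhin theorems for hybrid systems with memory are given in~\cite{LT,RX}. To use them here, one would have to recast the closed loop in that framework and then rely on their proofs, which are longer than the argument below.

In this paper, we prove the theorem directly, with the derivative hypotheses read along solutions as in the original proof. Two known ideas are used. The first is to examine the instant at which a function first exceeds an exponential bound, as in the usual proof of Halanay's inequality~\cite{Hal}. The second is to absorb jumps in a weight that depends on the time since the last reset; see~\cite{GST} and, for delay systems, \cite[Examples~1 and~2]{LT} and~\cite{CRZ}. Our observation is that the weight should be chosen after the solution is fixed, and switched on only in those update intervals that will end with an impulse.

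The contribution is the resulting proof. It involves one auxiliary time, no induction and no integration, and it quotes no stability theorem or comparison lemma. It also shows that the three strict inequalities among the parameters correspond to the three terms of an explicit decay rate.

\section{Preliminaries}\label{Sec2}

We write $\mathbb{R}^+=[0,\infty)$ and use $\|\cdot\|$ for the Euclidean norm. Fix $\tau>0$. Let $\mathcal{PC}_\tau$ be the space of piecewise right-continuous functions $\varphi:[-\tau,0]\to\mathbb{R}^n$, with supremum norm $\|\varphi\|_\tau$, and put $x_t(s)=x(t+s)$ for $s\in[-\tau,0]$. The comparison classes $\mathcal{K}_\infty$ and $\mathcal{KL}$ have their usual meaning.

Given $f:\mathbb{R}^+\times\mathcal{PC}_\tau\to\mathbb{R}^n$, a matrix $B\in\mathbb{R}^{n\times m}$ and control laws $k,g:\mathbb{R}^n\to\mathbb{R}^m$, consider the system
\begin{equation}\label{sys}
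\left\{\begin{array}{ll}
\dot x(t)=f(t,x_t)+Bk(x(t_i)), & t\in[t_i,t_{i+1}),\\[2pt]
x(t_{i+1})=x(t_{i+1}^-)+Bg(x(t_{i+1}^-)), & \text{if $t_{i+1}$ is an impulse time},\\[2pt]
x_{t_0}=\varphi\in\mathcal{PC}_\tau. &
\end{array}\right.
\end{equation}
The update times $0\le t_0<t_1<\cdots$, and the impulse times among them, are specified in Section~\ref{Sec3}. Solutions are right-continuous, their only discontinuities after $t_0$ are jumps at impulse times, and $\dot x$ is the right derivative. As in~\cite{ZG}, we assume that the system has the trivial solution and that each initial condition gives a unique solution on $[t_0-\tau,\infty)$.

\begin{definition}
System~\eqref{sys} is globally asymptotically stable (GAS) if there is $\beta\in\mathcal{KL}$ such that every solution satisfies $\|x(t)\|\le\beta(\|\varphi\|_\tau,t-t_0)$ for $t\ge t_0$.
\end{definition}

A function $V:[-\tau,\infty)\times\mathbb{R}^n\to\mathbb{R}^+$ belongs to the class $\nu_0$ if, for each piecewise right-continuous $x$, the map $t\mapsto V(t,x(t))$ is piecewise right-continuous and is continuous wherever $x$ is. For a solution $x$ we write
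\[
v(t)=V(t,x(t)),\qquad \D v(t)=\limsup_{\delta\to0^+}\frac{v(t+\delta)-v(t)}{\delta}.
\]
The \emph{Razumikhin condition} at time $t$, with constant $q>1$, is
\begin{equation}\label{R}
v(t+s)\le q\,v(t)\quad\text{for all } s\in[-\tau,0].
\end{equation}

All derivative hypotheses below are bounds on $\D v$. In~\cite{ZG} they are written with a difference quotient of $V$ in the direction $(1,\dot x(t))$, and are used in the proof as bounds on $\D v$. The two derivatives coincide when $V$ is locally Lipschitz in $x$, because $x(t+\delta)=x(t)+\delta\dot x(t)+o(\delta)$. For less regular $V$, both that proof and ours need the bounds to hold for $\D v$.

\section{The Hybrid Control Algorithm and Its Stability}\label{Sec3}

Subsections~\ref{Sec3A} and~\ref{Sec3B} recall the controller of~\cite{ZG}. The stability theorem is stated and proved in Subsection~\ref{Sec3C}.

\subsection{Event-Triggered Feedback}\label{Sec3A}

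The measurement error is $\mathbf{e}(t)=x(t_i)-x(t)$ for $t\in[t_i,t_{i+1})$. The feedback is required to tolerate this error in the following sense.

\begin{assumption}\label{A1}
There are $V\in\nu_0$, $\alpha_1,\alpha_2,\chi\in\mathcal{K}_\infty$, $q>1$ and $c>0$ such that
\begin{itemize}
\item[(a)] $\alpha_1(\|x\|)\le V(t,x)\le\alpha_2(\|x\|)$ for all $t$ and $x$;
\item[(b)] along every solution, $\D v(t)\le -c\,v(t)+\chi(\|\mathbf{e}(t)\|)$ at each $t\ge t_0$ where~\eqref{R} holds.
\end{itemize}
\end{assumption}

Assumption~1 of~\cite{ZG} imposes (b) for all histories and all errors; we need it only for those that occur in~\eqref{sys}. Given $\sigma>0$, the candidate for the update following $t_i$ is
\begin{equation}\label{cand}
\bar t_{i+1}=\inf\{t\ge t_i \mid \chi(\|\mathbf{e}(t)\|)=\sigma\alpha_1(\|x(t)\|)\}.
\end{equation}
It is computed along the motion with the input held at $k(x(t_i))$, and $\inf\emptyset=\infty$.

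\subsection{Impulses and the Exclusion of Zeno Behavior}\label{Sec3B}

Fix $h>0$. The strategy \textbf{Hybrid-EI} of~\cite{ZG} produces two kinds of update intervals $[t_i,t_{i+1})$.
\begin{itemize}
\item[1.] \emph{Long intervals.} When $\bar t_{i+1}>t_i+h$, the next update is at $t_{i+1}=\bar t_{i+1}$, with no impulse. If $\bar t_{i+1}=\infty$, this interval is the last one.
\item[2.] \emph{Short intervals.} When $\bar t_{i+1}\le t_i+h$, the next update is at $t_{i+1}=t_i+h$. This is an impulse time, and the feedback samples the state after the jump.
\end{itemize}
Every interval has length at least $h$. Hence there is no Zeno behavior, and the intervals partition $[t_0,\infty)$.

\subsection{Stability Analysis}\label{Sec3C}

The following is \cite[Theorem~2]{ZG}, supplemented by an explicit estimate.

\begin{theorem}\label{main}
Let Assumption~\ref{A1} hold, and let the update times follow \textbf{Hybrid-EI} with $h>0$ and $0<\sigma<c$. Suppose there are constants $\bar c,\rho>0$ such that, for every solution,
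\begin{itemize}
\item[(i)] $\D v(t)\le\bar c\,v(t)$ whenever $t$ lies in a short interval and~\eqref{R} holds;
\item[(ii)] $v(t)\le\rho\,v(t^-)$ at every impulse time $t$;
\item[(iii)] $q>1/\rho>e^{\bar ch}$.
\end{itemize}
Then system~\eqref{sys} is GAS. More precisely, put
\[
\mu=\frac1h\ln\frac1\rho,\qquad
\lambda_*=\min\Big\{c-\sigma,\ \mu-\bar c,\ \frac{\ln(q\rho)}{\tau}\Big\}>0.
\]
Then every solution satisfies
\begin{equation}\label{est}
V(t,x(t))\le\rho^{-1}\alpha_2(\|\varphi\|_\tau)\,e^{-\lambda_*(t-t_0)}\quad\text{for all } t\ge t_0.
\end{equation}
\end{theorem}

\begin{proof}
Fix a solution, and numbers $K>\alpha_2(\|\varphi\|_\tau)$ and $0<\lambda<\lambda_*$. For $t\ge t_0-\tau$ define
\[
y(t)=Kp(t)e^{-\lambda(t-t_0)},\qquad
p(t)=\begin{cases}
e^{\mu(t-t_i)}, & \text{if $t$ lies in a short interval $[t_i,t_{i+1})$},\\
1, & \text{otherwise}.
\end{cases}
\]
Since $e^{\mu h}=1/\rho$, we have $1\le p\le1/\rho$, and $y$ is continuous except at impulse times, where $y(t)=\rho\,y(t^-)$. We claim that $v\le y$.

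Suppose not, and let $T=\inf\{t\mid v(t)>y(t)\}$. Both functions are right-continuous, and $v<K\le y$ on $[t_0-\tau,t_0]$, so $T>t_0$. The inequality $v\le y$ holds before $T$. It also holds at $T$: by~(ii) if $T$ is an impulse time, and by continuity otherwise. Thus $v>y$ at points arbitrarily close to $T$ on the right, which gives
\begin{equation}\label{touch}
v(T)=y(T)>0\qquad\text{and}\qquad \D v(T)\ge\D y(T).
\end{equation}
Moreover, \eqref{R} holds at $T$, because for $s\in[-\tau,0]$,
\[
v(T+s)\le y(T+s)\le\rho^{-1}e^{\lambda\tau}y(T)\le q\,v(T).
\]

If $T$ lies in a short interval, then (i) gives
\[
\D v(T)\le\bar c\,v(T)<(\mu-\lambda)\,y(T)=\D y(T).
\]
On a long interval, the continuous function $\chi(\|\mathbf{e}\|)-\sigma\alpha_1(\|x\|)$ is negative, since it starts with $\mathbf{e}=0$ and has no zero by~\eqref{cand}. So if $T$ lies in a long interval, Assumption~\ref{A1} gives
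\[
\D v(T)\le-(c-\sigma)\,v(T)<-\lambda\,y(T)=\D y(T).
\]
Either inequality contradicts~\eqref{touch}, and the claim follows.

Hence $v(t)\le\rho^{-1}Ke^{-\lambda(t-t_0)}$. Letting $K\downarrow\alpha_2(\|\varphi\|_\tau)$ and $\lambda\uparrow\lambda_*$ yields~\eqref{est}. The system is therefore GAS, with $\beta(r,t)=\alpha_1^{-1}\big(\rho^{-1}\alpha_2(r)e^{-\lambda_*t}\big)$.
\end{proof}

The weight $p$ is not causal, because at time $t_i$ the controller need not know which kind of interval has begun. This is harmless: $p$ appears only in the analysis of a fixed solution, and its bounds are the same for all solutions.

\begin{remark}
The proof in~\cite{ZG} bounds $e^{\lambda(t-t_0)}v(t)$ by a constant on each update interval. On a short interval $v$ may increase, so touching a constant bound is not in itself contradictory. One has to go back to a lower level, integrate, and carry that lower level through an induction. Here the bound rises faster than~(i) allows $v$ to rise, so one instant suffices. The bound also jumps only at impulse times, so ordinary updates need no separate treatment. By contrast, the induction step in~\cite{ZG} (Cases~I$'$ and~II$'$) invokes~(ii) at every update time, and needs an amendment when the update carries no impulse.
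\end{remark}

\begin{remark}
The strict inequality in the definition of $T$ matters. As Jonker and Zhang~\cite{JZ} point out for a related Halanay-type lemma, the sign of a right Dini derivative at one instant gives no information about earlier times. In~\eqref{touch}, the derivatives are compared using only points to the right of $T$.
\end{remark}

\section{An Illustrative Example}\label{Sec4}

We evaluate~\eqref{est} for the scalar system of~\cite[Section~4]{ZG},
\[
\dot x(t)=-0.1\,x(t-16)-0.2\,x(t_i),\qquad t\in[t_i,t_{i+1}),
\]
with our own choice of design parameters. Let $h=0.4$, and let the impulses be $x(t)=0.8\,x(t^-)$. Take $\tau=16$, $q=1.5$, $V=|x|$ and $\alpha_1(r)=\alpha_2(r)=r$. Since $x(t_i)=x(t)+\mathbf{e}(t)$, condition~\eqref{R} implies
\[
\D v(t)\le-0.2|x(t)|+0.1|x(t-16)|+0.2|\mathbf{e}(t)|\le-0.05\,v(t)+0.2|\mathbf{e}(t)|.
\]
Thus Assumption~\ref{A1} holds with $c=0.05$ and $\chi(r)=0.2r$. We choose $\sigma=0.03$, so that the threshold is $|\mathbf{e}|=0.15|x|$. On a short interval we have $t_i\in[t-\tau,t]$, and \eqref{R} implies
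\[
\D v(t)\le0.1|x(t-16)|+0.2|x(t_i)|\le0.45\,v(t).
\]
Conditions (i) and (ii) hold with $\bar c=0.45$ and $\rho=0.8$, and (iii) reads $1.5>1.25>e^{0.18}\approx1.197$. The three terms defining $\lambda_*$ are $0.02$, $\mu-\bar c\approx0.108$ and $(\ln1.2)/16\approx0.0114$. Theorem~\ref{main} therefore gives
\[
|x(t)|\le1.25\,(1.2)^{-(t-t_0)/16}\,\|\varphi\|_\tau\quad\text{for all } t\ge t_0.
\]

\section{Conclusions}\label{Sec5}

We have derived the stability theorem of Zhang and Gharesifard from a single comparison with a sawtooth function. Each parameter inequality has one role. The condition $\sigma<c$ prevents a crossing on long intervals, $1/\rho>e^{\bar ch}$ prevents one on short intervals, and $q>1/\rho$ ensures that the Razumikhin condition holds at the point of contact.

\end{document}
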